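# Nonlinear Shrinkage of Discriminant Coefficients: Exact Domination and a Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the discriminant coefficients $\Sigma^+\mu$ and the precision matrix $\Sigma^+$ from normal data whose covariance matrix may be singular. Applying one half of a smoothed Stein eigenvalue correction gives a closed-form precision estimator that improves on the unbiased one in every direction at once. The resulting discriminant estimator dominates the unbiased one for every mean and covariance, at every sample size for which the risk is finite. In high dimensions the precision estimator achieves three quarters of the risk reduction of the eigenvalue oracle. We prove that no dominating plug-in estimator can guarantee a larger fraction. Under Frobenius loss alone there is no such barrier: we construct an estimator that dominates those of Chételat and Wells in finite samples and asymptotically attains the oracle risk.

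## 1. Introduction

When the number of variables is comparable to the sample size, inverting the sample covariance matrix is a major source of error in linear discriminant analysis. The usual remedy is to keep the sample eigenvectors and adjust the eigenvalues. Two theories say how to do so, and they give different guarantees.

The first uses unbiased risk estimation to prove domination at every parameter value. For precision matrices it goes back to Efron and Morris (1976), Haff (1979b) and Dey (1987), and for discriminant coefficients to Haff (1986) and Dey and Srinivasan (1991). Chételat and Wells (2015) carried it over to the singular normal model. Their estimators are far better than the naive one. However, when the effective rank of the precision matrix grows in proportion to the sample size $n$, they gain only a fraction $O(1/n)$ over the unbiased estimator.

The second uses random matrix theory to approach the oracle that chooses the eigenvalues knowing the truth. It began with Ledoit and Péché (2011) and Ledoit and Wolf (2012). Later contributions include Ledoit and Wolf (2022), Lin and Pan (2024) and Bodnar, Derumigny and Parolya (2026). Here the risk falls by a constant factor, but the guarantees are asymptotic and concern losses summed over all directions.

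For discriminant coefficients the difference matters even in the limit. The mean vector can point anywhere, so a dominating plug-in estimator cannot trade a loss in one direction for gains in the others. This article determines how much of the benefit of nonlinear shrinkage survives that requirement.

The answer is three quarters. Half of the asymptotically optimal correction improves every direction in finite samples (Theorem 1). For well-conditioned covariances it reduces the discriminant risk by a constant factor for every mean vector (Theorem 2). It achieves three quarters of the oracle's gain, and this constant cannot be raised (Theorem 3). If domination is required only in Frobenius risk, the whole gain is available (Theorem 4).

Several ingredients come from earlier work. The correction is Stein's (1986). Its smoothed form on the inverse eigenvalues is essentially that of Ledoit and Wolf (2022), except that we use one data-dependent bandwidth for all eigenvalues. Domination in the Loewner order was studied for a normal mean matrix by Abu-Shanab, Kent and Strawderman (2012) and by Matsuda and Strawderman (2022). Our upper bound on the gain uses the information inequality in the manner of Hodges and Lehmann (1951). The main new tool is an exact sum-of-squares representation of one term in the risk estimate of the smoothed correction.

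Section 2 states the results and Section 3 discusses their scope. The proofs are in Section 4.

## 2. Estimation Results

### 2.1. Model

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, where $r=\operatorname{rk}\Sigma$ satisfies
$$2\le r\le \min(p,n-5).$$
The nonsingular case $r=p$ is included. Let $\bar X$ be the sample mean, $S$ the sample covariance matrix with divisor $n$, and $W=nS$. The condition $r\le n-5$ is the one under which $S^+$ has finite risk. Almost surely $S$ and $\Sigma$ have the same range (Tsukuma and Kubokawa, 2015), so $r$ is observed. The targets are $\Omega=\Sigma^+$ and $\eta=\Omega\mu$.

Let $y_1>\dots>y_r$ be the nonzero eigenvalues of $W^+$, with unit eigenvectors $o_1,\dots,o_r$. Put
$$\kappa=n-r-2,\qquad \tau=\sum_i y_i,\qquad \rho=\tau/y_1,\qquad [\![\psi_i]\!]=\sum_i\psi_i\,o_io_i^\top .$$
Thus $\rho\in[1,r]$ is the effective rank of $S^+$.

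For an estimator $\hat\Omega$ that is a function of $S$, define the matrix risk, the Frobenius risk and the discriminant risk by
$$M(\hat\Omega)=\mathrm E(\hat\Omega-\Omega)^\top(\hat\Omega-\Omega),\qquad R(\hat\Omega)=\operatorname{tr}M(\hat\Omega),\qquad R_\mu(\hat\Omega)=\mathrm E\|\hat\Omega\bar X-\eta\|^2 .$$
Since $\bar X$ and $S$ are independent,
$$R_\mu(\hat\Omega)=\mu^\top M(\hat\Omega)\mu+n^{-1}\mathrm E\operatorname{tr}(\hat\Omega\Sigma\hat\Omega^\top).\tag{2.1}$$
Domination in $R_\mu$ for all $\mu$ therefore forces an inequality between the matrix risks in the Loewner order. The average of the first term over the directions of $\mu$ is $\|\mu\|^2R(\hat\Omega)/p$. So $R$ measures the average size of the part of the discriminant risk that grows with the signal.

The benchmarks are the unbiased estimator and two estimators of Chételat and Wells (2015):
$$\hat\Omega_{\rm U}=\kappa W^+,\qquad \hat\Omega_{\rm TK1}=(\kappa-1)W^+,\qquad \hat\Omega_{\rm EM2}=(\kappa-2)W^++\frac{2(r-1)}{\operatorname{tr}W}WW^+ .$$
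They proposed TK1 for the discriminant problem and EM2 for the precision problem.

The matrix $[\![\psi_i]\!]$ closest to $\Omega$ in Frobenius norm is the oracle $\Omega_*=[\![o_i^\top\Omega o_i]\!]$. The *efficiency* of an estimator is the fraction of the oracle's gain that it achieves:
$$\operatorname{Eff}(\hat\Omega)=\frac{R(\hat\Omega_{\rm U})-R(\hat\Omega)}{R(\hat\Omega_{\rm U})-R(\Omega_*)} .$$
We evaluate it on the classes
$$\mathcal C_n(\epsilon)=\{\Sigma:\ r\le(1-\epsilon)n,\ \ \operatorname{tr}\Omega\ge\epsilon n\|\Omega\|\},$$
where $\|\cdot\|$ is the operator norm. No limiting spectrum is assumed, and the large eigenvalues of $\Sigma$ are unrestricted. On $\mathcal C_n(\epsilon)$ the oracle's gain is of the same order as $R(\hat\Omega_{\rm U})$; see Lemma 4.

Finally, for a bandwidth $b=b(y_1,\dots,y_r)>0$, let
$$h_i=\sum_{j=1}^r\frac{y_j(y_i-y_j)}{(y_i-y_j)^2+b^2}.$$
The smoothed Stein correction replaces $\kappa y_i$ by $y_i(\kappa-2h_i)$.

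### 2.2. Discriminant coefficients estimation

We apply half of that correction, in two versions:
$$\hat\Omega_{\rm H1}=[\![y_i(\kappa-1-h_i)]\!]\quad\text{with } b=y_1/\sqrt\rho,$$
$$\hat\Omega_{\rm H2}=[\![y_i(\kappa-2-h_i)]\!]\quad\text{with } b=8y_1/\sqrt\rho .$$

**Theorem 1 (Domination in every direction).** *For every $\Sigma$ of rank $2\le r\le\min(p,n-5)$, the strict Loewner inequalities*
$$M(\hat\Omega_{\rm H1})\prec M(\hat\Omega_{\rm U}),\qquad M(\hat\Omega_{\rm H2})\prec M(\hat\Omega_{\rm TK1})\prec M(\hat\Omega_{\rm U})$$
*hold on the range of $\Sigma$. Moreover, for every $\mu\in\mathbb R^p$,*
$$R_\mu(\hat\Omega_{\rm H1})<R_\mu(\hat\Omega_{\rm U}),\qquad R_\mu(\hat\Omega_{\rm H2})<R_\mu(\hat\Omega_{\rm TK1})<R_\mu(\hat\Omega_{\rm U}).$$

Proposition 6 of Chételat and Wells (2015) asserts that a further estimator, TK2, dominates TK1. That assertion is incorrect. We show after the proof of Theorem 1 that TK2 is worse than TK1 for all sufficiently large $\mu$ in the range of $\Sigma$. This is why TK1 is our benchmark.

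Comparing variances gives $R_\mu(\hat\Omega_{\rm TK1})\ge(1-1/\kappa)^2R_\mu(\hat\Omega_{\rm U})$, so the relative gain of TK1 vanishes as $\kappa$ grows. The gain from the half correction does not.

**Theorem 2 (Uniform improvement).** *For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $\epsilon n\le r\le(1-\epsilon)n$, and that the ratio of the largest to the smallest nonzero eigenvalue of $\Sigma$ is at most $1/\epsilon$. Then*
$$R_\mu(\hat\Omega_{\rm H2})\le(1-c)\,R_\mu(\hat\Omega_{\rm U})\qquad\text{for every }\mu\in\mathbb R^p.$$

The next theorem is the main result. It computes the efficiency of the half correction and shows that no dominating plug-in estimator, equivariant or not, has a better guarantee.

**Theorem 3 (Three-quarters law).**

*(i) For fixed $\epsilon>0$, uniformly over $p$ and $\Sigma\in\mathcal C_n(\epsilon)$,*
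$$\operatorname{Eff}(\hat\Omega_{\rm H1})=\tfrac34+O(n^{-1/4}),\qquad \operatorname{Eff}(\hat\Omega_{\rm H2})=\tfrac34+O(n^{-1/4}),\qquad \operatorname{Eff}(\hat\Omega_{\rm TK1})=O(n^{-1}).$$

*(ii) For every $\delta>0$ there are $\epsilon>0$ and $n_0$ such that, for each $n\ge n_0$, some rank $r$ has the following property. Let $p\ge r$, and let $\hat\Omega$ be any measurable matrix-valued function of $S$ satisfying*
$$R_\mu(\hat\Omega)\le R_\mu(\hat\Omega_{\rm U})\quad\text{for all }\mu\text{ and all }\Sigma\text{ of rank }r .$$
*Then $\operatorname{Eff}(\hat\Omega)\le\frac34+\delta$ at some $\Sigma\in\mathcal C_n(\epsilon)$ of rank $r$ whose nonzero eigenvalues lie in $[\frac12,2]$.*

### 2.3. Precision matrix estimation

Under Frobenius loss the full correction can be used. Define
$$\hat\Omega_{\rm F}=\hat\Omega_{\rm EM2}+[\![w_i-2y_ih_i]\!],\qquad w_i=\frac{\tau-y_1}{2r}\Big(1-\frac{y_i}\tau\Big),\qquad b=\frac{40\,r^{3/4}y_1^2}{\tau-y_1}.$$
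The term $w_i$ is asymptotically negligible. It secures domination when the effective rank $\rho$ is small.

**Theorem 4 (Domination with full efficiency).** *For every $\Sigma$ of rank $2\le r\le\min(p,n-5)$,*
$$R(\hat\Omega_{\rm F})<R(\hat\Omega_{\rm EM2}).$$
*For fixed $\epsilon>0$, uniformly over $p$ and $\Sigma\in\mathcal C_n(\epsilon)$,*
$$\operatorname{Eff}(\hat\Omega_{\rm F})=1-O(n^{-1/4}),\qquad \operatorname{Eff}(\hat\Omega_{\rm EM2})=O(n^{-1}).$$

Thus finite-sample domination costs no asymptotic efficiency in the precision problem. In the discriminant problem it costs plug-in estimators exactly one quarter of the oracle's gain in the worst case.

## 3. Discussion

The simplest illustration is a covariance matrix proportional to an orthogonal projection, with $r/n$ tending to a limit in $(0,1)$. Here $\Omega_*=\Omega$, and the matrix risks of all the named estimators are multiples of the projection. In every direction in the range of $\Sigma$, the ratio of the matrix risk to that of $\hat\Omega_{\rm U}$ tends to $1$ for TK1 and EM2, to $1/4$ for H1 and H2, and to $0$ for F.

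Theorem 1 also shows that a single estimator dominates under all the weighted losses $\operatorname{tr}[(\hat\Omega-\Omega)^2Q]$, $Q\succ0$, simultaneously. Its proof uses only that $\bar X$ is independent of $W$, with mean $\mu$ and covariance proportional to $\Sigma$. It therefore applies to the difference of two class means, with $n-1$ replaced by the pooled degrees of freedom.

The constant $3/4$ is a worst-case constant. The least favorable covariances in our proof have a small ratio $r/n$, a semicircular bulk of eigenvalues, and one outlier on each side. The outliers contribute almost nothing to the Frobenius risk, but protecting their two directions limits the shrinkage of the bulk to half of what the oracle would apply. Theorem 3(ii) does not exclude larger gains at other spectra, or by estimators that are nonlinear in $\bar X$.

The bandwidth constants $8$ and $40$ were chosen to keep the proofs short, and $\hat\Omega_{\rm F}$ in particular is very conservative at moderate $r$. We have not treated ranks $r>n-5$, or the estimation of $\Sigma$ itself.

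## 4. Proofs

### 4.1. Preliminaries

All the named estimators map into the range of $\Sigma$ and vanish on its orthogonal complement. We work in an orthonormal basis of that range and replace $\mu$ by its projection. Then $p=r$, $\Omega=\Sigma^{-1}$ and $W\sim W_r(m,\Sigma)$, where $m=n-1$. Write $\tau_2=\sum_iy_i^2$, $M_{\rm U}=M(\hat\Omega_{\rm U})$ and $R_{\rm U}=\operatorname{tr}M_{\rm U}$.

The inverse Wishart moments (von Rosen, 1988) give, for $\kappa\ge3$,
$$\mathrm E\,W^{-1}=\frac\Omega\kappa,\qquad M_{\rm U}=\frac{(\kappa+2)\Omega^2+\kappa(\operatorname{tr}\Omega)\Omega}{(\kappa+1)(\kappa-2)}.\tag{4.1}$$
In particular $\mathrm E\tau^2<\infty$.

Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Omega^{1/2}W\Omega^{1/2}$. They satisfy
$$\mathrm P\big(\lambda_+^{1/2}\ge\sqrt m+\sqrt r+x\big)\le e^{-x^2/2},\qquad \mathrm P\Big(\lambda_-^{-1/2}\ge\frac{e\sqrt m\,x}{m-r+1}\Big)\le x^{-(m-r)}$$
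for $x\ge1$ (Davidson and Szarek, 2001, Theorem II.13; Halko, Martinsson and Tropp, 2011, Proposition 10.4). Hence, for fixed $k$ and $\epsilon$, with $r\le(1-\epsilon)n$ and $n$ large,
$$\Omega/\lambda_+\preceq W^{-1}\preceq\Omega/\lambda_-,\qquad \mathrm E(\lambda_+/n)^k+\mathrm E(n/\lambda_-)^k=O(1).\tag{4.2}$$
The matrix inequalities in (4.2) hold for all $n$ and $r$.

**Unbiased risk estimation.** Let $\phi=(\phi_1,\dots,\phi_r)$ be smooth on $\{y_1>\dots>y_r>0\}$. Call $\phi$ *regular* if $[\![\phi_i]\!]$ extends to a locally Lipschitz function of $W\succ0$ with norm at most $C\tau$ and derivative at most $C\tau^2$. The constant may depend on $n$ and $r$. With $\partial_i=\partial/\partial y_i$, define
$$\mathcal L_i\phi=2y_i^2\,\partial_i\phi_i+\sum_{j\ne i}y_iy_j\frac{\phi_i-\phi_j}{y_i-y_j},\qquad D_i(\phi)=\phi_i^2-2\mathcal L_i\phi .$$
For example, $\mathcal L_iy=y_i^2+y_i\tau$.

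The next lemma is the matrix Stein–Haff identity used for Theorem 3 of Chételat and Wells (2015). We justify it under the regularity that our estimators have.

**Lemma 1.** *If $\phi$ is regular, then*
$$\mathrm E\,\Omega[\![\phi_i]\!]=\mathrm E[\![\kappa y_i\phi_i-\mathcal L_i\phi]\!],\qquad M([\![\kappa y_i-\phi_i]\!])-M_{\rm U}=\mathrm E[\![D_i(\phi)]\!].\tag{4.3}$$
*Moreover, $R_{\rm U}=\kappa\,\mathrm E(\tau^2+\tau_2)$.*

*Proof.* Put $\Phi=[\![\phi_i]\!]$. The density of $W$ is proportional to $|W|^{\kappa/2}e^{-\operatorname{tr}(\Omega W)/2}$. Since $\kappa\ge3$, its product with $\Phi$ vanishes at the boundary of the cone and at infinity, and has an integrable derivative. Integration by parts along coordinate lines gives
$$\mathrm E\,\Omega\Phi=\mathrm E(\kappa W^{-1}\Phi+2\mathcal D\Phi),$$
where $\mathcal D$ is the matrix of operators $\frac12(1+\delta_{jk})\partial/\partial W_{jk}$.

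The eigenvalue calculus of Stein (1986) and Haff (1979a) gives, with $l_i=1/y_i$,
$$2\mathcal D\Phi=\Big[\!\!\Big[2\frac{\partial\phi_i}{\partial l_i}+\sum_{j\ne i}\frac{\phi_i-\phi_j}{l_i-l_j}\Big]\!\!\Big]=-[\![\mathcal L_i\phi]\!]$$
almost everywhere. This proves the first identity. The second follows by applying the first, and its transpose, to
$$(\hat\Omega_{\rm U}-\Phi-\Omega)^2-(\hat\Omega_{\rm U}-\Omega)^2=\Phi^2-2\kappa W^{-1}\Phi+\Omega\Phi+\Phi\Omega .$$

Taking $\phi=y$ gives $\operatorname{tr}\Omega^2=\kappa\,\mathrm E\{(\kappa-1)\tau_2-\tau^2\}$. Substitute this in $R_{\rm U}=\kappa^2\mathrm E\tau_2-\operatorname{tr}\Omega^2$. ∎

Set $v_i=y_ih_i$. This function is regular for each of our three bandwidths. Indeed, with $Y=W^{-1}$ and $\Lambda=Y\otimes I-I\otimes Y$, the matrix $[\![v_i]\!]$ is the partial trace over the second factor of
$$b^{-2}(Y\otimes Y)\Lambda(I+b^{-2}\Lambda^2)^{-1}.$$
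The function $1/b$ is Lipschitz on $\{Y\succeq0:\operatorname{tr}Y=1\}$, where $y_1\ge1/r$. So $[\![v_i]\!]$ is Lipschitz there. Being homogeneous of degree one, it is Lipschitz in $Y$ on the whole cone, which implies regularity. The same argument applies to $w$. The functions $y$ and $1/\operatorname{tr}W$ are clearly regular.

**Algebra of the correction.** Put
$$u_{ij}=y_i-y_j,\qquad d_{ij}=u_{ij}^2+b^2,\qquad t_i=y_i/b,\qquad t=t_1,\qquad \gamma_i=y_i\,\partial_i\log b,$$
$$P_i=\sum_j\frac{y_jb}{d_{ij}},\qquad B_i=2\sum_{j,k}y_jy_k\frac{b^2-u_{ik}u_{jk}}{d_{ik}d_{jk}},\qquad A=b\sum_iy_iP_i .$$
Sums include repeated indices unless stated otherwise.

For H1 and H2, $\gamma_i=\frac32\mathbf 1_{\{i=1\}}-y_i/(2\tau)$. For F, $\gamma_1=2$ and $\gamma_i=-y_i/(\tau-y_1)$ when $i\ge2$. In all three cases $|\gamma_i|\le2$ and $t^2\le\rho$. The antisymmetry of $u_{ij}$ and the bound $|u_{ij}|\le y_1$ give
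$$\sum_iv_i=0,\qquad 2\sum_iy_iv_i=\tau^2-A\ge0,\qquad \tau_2\le A,\qquad |h_i|\le tP_i .\tag{4.4}$$

Part (b) of the next lemma is the source of domination in every direction. Parts (c) and (d) are discrete counterparts of the cubic identity for the Hilbert transform that appears in free Fisher information (Voiculescu, 1993).

**Lemma 2.**

*(a) We have $2\mathcal L_iv=y_i^2(2h_i+B_i-e_i)$, where*
$$e_i=2t_i^2+\sum_{j\ne i}\frac{y_jb}{d_{ij}}\Big(4\gamma_i\frac{2bu_{ij}}{d_{ij}}-2t_i\frac{b^2-u_{ij}^2}{d_{ij}}\Big),\qquad |e_i|\le(2+8|\gamma_i|)\,tP_i .$$

*(b) For every $i$, $B_i\ge h_i^2+P_i^2$.*

*(c) $\displaystyle\sum_iy_i^2B_i\ge4\sum_iv_i^2+4b\sum_iv_iP_i$.*

*(d) $\displaystyle\sum_iy_i^2B_i=2\sum_iv_i^2+2T$, where $\displaystyle T=\sum_{i,j,k}\frac{y_i^2y_jy_k\,b^4}{d_{ij}d_{jk}d_{ki}}$.*

*Proof.* (a) Let $K(u)=u/(u^2+b^2)$ and $h(x)=\sum_ky_kK(x-y_k)$, so that $h_i=h(y_i)$. The divided difference of $K$ at $u_{ik},u_{jk}$ is $(b^2-u_{ik}u_{jk})/(d_{ik}d_{jk})$. Therefore
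$$B_i=2y_ih'(y_i)+2\sum_{j\ne i}y_j\frac{h_i-h_j}{u_{ij}}.$$
Also $(v_i-v_j)/u_{ij}=y_i(h_i-h_j)/u_{ij}+h_j$ and $\sum_{j\ne i}y_jh_j=-y_ih_i$. It follows that
$$2\mathcal L_iv=y_i^2\{2h_i+B_i+4y_i\partial_ih_i-2y_ih'(y_i)\}.$$
Now substitute
$$h'(y_i)=\frac{y_i}{b^2}+\sum_{j\ne i}y_jK'(u_{ij}),\qquad \partial_ih_i=\sum_{j\ne i}y_j\Big\{K'(u_{ij})-\frac{2bu_{ij}}{d_{ij}^2}\,\partial_ib\Big\},$$
with $K'(u_{ij})=(b^2-u_{ij}^2)/d_{ij}^2$. This gives the formula for $e_i$. The bound follows because $|2bu_{ij}|/d_{ij}\le2t$ and the term $j=i$ of $P_i$ equals $t_i$.

(b) With $\mathrm i=\sqrt{-1}$,
$$B_i=-2\operatorname{Re}\sum_{j,k}\frac{y_jy_k}{(u_{ik}+\mathrm ib)(u_{jk}+\mathrm ib)}.$$
Pair the term $(j,k)$ with the conjugate of the term $(k,j)$. Writing $\alpha=u_{ij}$ and $\beta=u_{ik}$, we have
$$-\frac1{(\beta+\mathrm ib)(\beta-\alpha+\mathrm ib)}-\frac1{(\alpha-\mathrm ib)(\alpha-\beta-\mathrm ib)}=\frac{1}{(\alpha-\mathrm ib)(\beta+\mathrm ib)}\Big(1+\frac b{b-\mathrm i(\beta-\alpha)}\Big).$$
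Let $z_k=y_k/(u_{ik}+\mathrm ib)$, and use $b/(b-\mathrm ix)=\int_0^\infty be^{-bs+\mathrm isx}\,ds$. Then
$$B_i=\Big|\sum_kz_k\Big|^2+\int_0^\infty be^{-bs}\Big|\sum_kz_ke^{\mathrm isu_{ik}}\Big|^2ds .$$
Since $\sum_kz_k=h_i-\mathrm iP_i$, the claim follows.

(c) Summing over $j$ gives $B_i=2\sum_ky_k(bP_k+u_{ik}h_k)/d_{ik}$. Writing $y_i^2=y_i(y_k+u_{ik})$ gives
$$\sum_i\frac{y_i^2b}{d_{ik}}=y_kP_k-bh_k,\qquad \sum_i\frac{y_i^2u_{ik}}{d_{ik}}=\tau-y_kh_k-bP_k .$$
Since $\sum_k v_k=0$, we obtain
$$\sum_iy_i^2B_i=2\sum_iy_i^2P_i^2-2\sum_iv_i^2-4b\sum_iv_iP_i .$$
Insert $P_i^2\le B_i-h_i^2$ from (b) and rearrange.

(d) By homogeneity we may take $b=1$. For a polynomial $f(a_1,a_2,a_3)$ let
$$\mathcal S(f)=\sum_{i,j,k}\frac{y_iy_jy_k\,f(y_i,y_j,y_k)}{d_{ij}d_{jk}d_{ki}}.$$
This is unchanged when the arguments of $f$ are permuted. With $a_{12}=a_1-a_2$ and so on,
$$T=\mathcal S(a_1),\qquad \sum_iv_i^2=\mathcal S\big(a_1a_{12}a_{13}(1+a_{23}^2)\big),$$
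$$\sum_iy_i^2B_i=\mathcal S\big((a_1+a_2)(1-a_{13}a_{23})(1+a_{12}^2)\big).$$
Sum each polynomial over the cyclic permutations of its arguments. The terms of degree five vanish, being multiples of $\sum_{\rm cyc}a_1a_{23}=0$ or $\sum_{\rm cyc}(a_1^2-a_2^2)=0$. The linear terms account for $2T$. The cubic terms satisfy
$$\sum_{\rm cyc}(a_1+a_2)(a_{12}^2-a_{13}a_{23})=2\sum_{\rm cyc}a_1a_{12}a_{13},$$
since both sides equal $2\sum_ia_i^3-2\sum_{i\ne j}a_i^2a_j+6a_1a_2a_3$. ∎

For any constant $a$, parts (a) and (b) give the basic inequality
$$D_i(ay+v)\le y_i^2\{a^2-2a+2(a-1)h_i+e_i-P_i^2\}-2ay_i\tau .\tag{4.5}$$

**Comparison with the oracle.** Write $\omega_{ij}=o_i^\top\Omega o_j$ and $\omega_i=\omega_{ii}$.

**Lemma 3.** *For $i\ne j$,*
$$\mathrm E(\omega_{ij}^2\mid y)=\frac{y_iy_j}{u_{ij}}\,\mathrm E(\omega_i-\omega_j\mid y).\tag{4.6}$$
*If $J\subset\{1,\dots,r\}$ depends only on $y$, $\Pi=\sum_{i\in J}o_io_i^\top$, and $x$ is a fixed unit vector, then*
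$$\mathrm E|J|\le\mathrm E\{(r+2\|W\|\|\Omega\|)\,\|\Pi x\|\}.\tag{4.7}$$

*Proof.* Give the eigenvectors independent random signs. Conditionally on $y$, the matrix $(o_1,\dots,o_r)$ has Haar density proportional to $\exp(-\frac12\sum_k\omega_k/y_k)$. Consider the infinitesimal rotation $\dot o_i=o_j$, $\dot o_j=-o_i$. Invariance of Haar measure gives, for smooth $f$,
$$\mathrm E(\dot f\mid y)=(y_i^{-1}-y_j^{-1})\,\mathrm E(\omega_{ij}f\mid y).$$
The choice $f=\omega_{ij}$, for which $\dot f=\omega_j-\omega_i$, gives (4.6).

Next take $f=(o_i^\top x)(o_j^\top x)$ and sum over $i\in J$ and $j\ne i$. This gives
$$|J|-r\,\mathrm E(\|\Pi x\|^2\mid y)=\mathrm E\{x^\top\Pi(W\Omega-\Omega W)x\mid y\},$$
and (4.7) follows because $\|\Pi x\|\le1$. ∎

Let $G=R_{\rm U}-R(\Omega_*)$. By orthogonality,
$$R([\![\psi_i]\!])=R(\Omega_*)+\mathrm E\sum_i(\psi_i-\omega_i)^2,\qquad \operatorname{Eff}([\![\psi_i]\!])=1-\frac{\mathrm E\sum_i(\psi_i-\omega_i)^2}G .\tag{4.8}$$
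For constants $\alpha$ and $a$, the estimator $(1-\alpha)\hat\Omega_{\rm U}+\alpha aI$ has risk $(1-\alpha)^2R_{\rm U}+\alpha^2\|\Omega-aI\|_F^2$, which is at least $R(\Omega_*)$. Minimizing over $\alpha$ gives
$$G\ge\frac{R_{\rm U}^2}{R_{\rm U}+\|\Omega-aI\|_F^2}.\tag{4.9}$$

**Lemma 4.** *Let $\hat\Omega_b=[\![\kappa y_i-2v_i]\!]$ and $\mathcal R=\mathrm E\|\hat\Omega_b-\Omega_*\|_F^2$. For each of the three bandwidths,*
$$\mathcal R\le C\big\{r\,R_{\rm U}\,\mathrm E[(\lambda_++r)^2b^2]\big\}^{1/2}\tag{4.10}$$
*with an absolute constant $C$.*

*If $\Sigma\in\mathcal C_n(\epsilon)$ and $\|\Omega\|=1$, then $G\asymp R_{\rm U}\asymp n$. In that case $\mathcal R=O(n^{1/2})$ for the bandwidths of H1 and H2, and $\mathcal R=O(n^{3/4})$ for that of F. These constants depend only on $\epsilon$.*

*Proof.* The oracle risk is $\mathrm E\sum_{i\ne j}\omega_{ij}^2$. Multiply each term by $u_{ij}^2/d_{ij}\le1$, and apply (4.6), (4.3) and (4.4) in turn:
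$$R(\Omega_*)\ge2\,\mathrm E\sum_i\omega_iv_i=\mathrm E\Big\{\kappa(\tau^2-A)-2\sum_i\mathcal L_iv\Big\}.$$
On the other hand, Lemma 1 gives
$$R(\hat\Omega_b)=\mathrm E\Big\{\kappa(\tau^2+\tau_2)+4\sum_iv_i^2-4\sum_i\mathcal L_iv\Big\}.$$
Put $\psi_i=\kappa y_i-2v_i$. Subtracting, and using (4.4) and Lemma 2(a),(c), we get
$$\mathcal R\le\mathrm E\Big\{2\kappa A-4b\sum_iv_iP_i+\sum_iy_i^2e_i\Big\}=\mathrm E\Big\{2b\sum_i\psi_iP_i+\sum_iy_i^2e_i\Big\}.$$

The matrix $(b^2/d_{ij})$ is positive semidefinite, because $b^2/(u^2+b^2)$ is a characteristic function in $u$. Its trace is $r$, so $b^2\sum_iP_i^2\le rA$. Also $\omega_i\le\lambda_+y_i$ by (4.2). Hence
$$2b\sum_i\psi_iP_i\le2\lambda_+A+\frac12\sum_i(\psi_i-\omega_i)^2+2rA .$$
Furthermore $\sum_iy_i^2e_i\le18t^2A\le18rA$. Therefore
$$\mathcal R\le\mathrm E\{(4\lambda_++40r)A\}.\tag{4.11}$$

To bound $A$, note that the risk of $[\![\kappa y_i-v_i]\!]$ is nonnegative. By (4.5) with $a=0$, and (4.4),
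$$0\le R_{\rm U}+\mathrm E\sum_iy_i^2(18tP_i-P_i^2)\le R_{\rm U}+162\,\mathrm E(t^2\tau_2)-\frac12\mathrm E\sum_iy_i^2P_i^2 .$$
Here $t^2\tau_2\le\tau^2$ and $\mathrm E\tau^2\le R_{\rm U}/3$, so $\mathrm E\sum_iy_i^2P_i^2\le110R_{\rm U}$. Since $A^2\le rb^2\sum_iy_i^2P_i^2$, the Cauchy–Schwarz inequality turns (4.11) into (4.10).

Now let $\Sigma\in\mathcal C_n(\epsilon)$ and $\|\Omega\|=1$. Then $R_{\rm U}\asymp n$ by (4.1), and $G\asymp n$ by (4.9) with $a=0$. Monotonicity of eigenvalues and (4.2) give
$$y_1\le1/\lambda_-,\qquad \tau-y_1\ge(\epsilon n-1)/\lambda_+ .$$
Thus $\mathrm E[(\lambda_++r)^2b^2]$ is $O(n^{-1})$ for H1 and H2, and $O(n^{-1/2})$ for F. Substitute these bounds in (4.10). ∎

### 4.2. Proofs of Subsection 2.2

*Proof of Theorem 1.* In (4.3), the estimators TK1, H1 and H2 correspond to $\phi=y$, $y+v$ and $2y+v$. For TK1,
$$D_i(y)=-y_i^2-2y_i\tau<0 .$$

For H2 we have $|\gamma_i|\le3/2$, so $2h_i+e_i\le16tP_i$. Also $64t^2=\rho\le\tau/y_i$. Hence (4.5) gives
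$$D_i(2y+v)\le y_i^2(16tP_i-P_i^2)-4y_i\tau\le-3y_i\tau<D_i(y).\tag{4.12}$$

For H1, (4.5) shows that $D_i(y+v)<0$ as soon as $e_i-P_i^2<1+2\rho$. Write $P_i=t_i+P_i'$. In the formula for $e_i$, the squares of $2bu_{ij}/d_{ij}$ and $(b^2-u_{ij}^2)/d_{ij}$ add up to one. So $e_i\le2t_i^2+2P_i'(t_i^2+4\gamma_i^2)^{1/2}$, and maximizing over $P_i'$ gives
$$e_i-P_i^2\le t_i^2+\big\{(t_i^2+4\gamma_i^2)^{1/2}-t_i\big\}^2 .$$
For $i\ge2$ the right side is at most $t_i^2+4\gamma_i^2\le\rho+1$. For $i=1$ we have $t_1^2=\rho$ and
$$4\gamma_1^2=(3-1/\rho)^2\le9-5/\rho\le3\rho+1.3 .$$
Hence $\rho+4\gamma_1^2<(\sqrt\rho+\sqrt{\rho+1})^2$, and the right side is less than $2\rho+1$.

The Loewner inequalities now follow from (4.3). For symmetric $\hat\Omega$, equation (2.1) can be rewritten as
$$R_\mu(\hat\Omega)=\operatorname{tr}\{M(\hat\Omega)Z\}+\frac1n\big(2\,\mathrm E\operatorname{tr}\hat\Omega-\operatorname{tr}\Omega\big),\qquad Z=\mu\mu^\top+\frac\Sigma n .\tag{4.13}$$
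Since $\sum_iv_i=0$, the traces of U, TK1, H1 and H2 are $\kappa\tau$, $(\kappa-1)\tau$, $(\kappa-1)\tau$ and $(\kappa-2)\tau$. The inequalities for $R_\mu$ follow. ∎

*Remark.* The estimator TK2 corresponds to $\phi_i=y_i+(r+1)/\operatorname{tr}W$. Since $y_i\operatorname{tr}W\ge1$,
$$D_i(\phi)-D_i(y)=\frac{(r+1)(2y_i\operatorname{tr}W+r-3)}{(\operatorname{tr}W)^2}>0 .$$
So $M(\hat\Omega_{\rm TK2})\succ M(\hat\Omega_{\rm TK1})$, and by (2.1) TK2 is worse than TK1 for all large $\mu$.

*Proof of Theorem 2.* Rescale so that $\epsilon I\preceq\Omega\preceq I$. Since $16tP_i\le\frac12P_i^2+2\rho$, the first inequality in (4.12) gives
$$M_{\rm U}-M(\hat\Omega_{\rm H2})\succeq\tfrac12\,\mathrm E[\![y_i^2P_i^2]\!].\tag{4.14}$$

Divide $(0,y_1]$ into $N=\lceil t\rceil$ equal intervals. Their length is at most $b$, and $N\le8t$ because $t\ge1/8$. Let $J$ consist of the indices $i$ for which the interval containing $y_i$ contains at least $r/(2N)$ eigenvalues. Then $|J|\ge r/2$, and for $i\in J$,
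$$y_iP_i\ge y_r\cdot\frac r{2N}\cdot\frac{y_r}{2b}\ge\zeta,\qquad\text{where }\zeta=\frac{ry_r^2}{32y_1}.$$

By (4.2), $\|W\|\le\lambda_+/\epsilon$ and $\zeta\ge\epsilon^3n\lambda_-/(32\lambda_+^2)$. For a unit vector $x$, (4.7) and the Cauchy–Schwarz inequality now give
$$\frac{r^2}4\le\mathrm E\frac{(r+2\|W\|)^2}{\zeta^2}\cdot\mathrm E(\zeta^2\|\Pi x\|^2)\le C_\epsilon n^2\,\mathrm E(\zeta^2\|\Pi x\|^2).$$
Together with (4.14), this shows that $M_{\rm U}-M(\hat\Omega_{\rm H2})\succeq c_\epsilon I$ for some $c_\epsilon>0$. By (4.13),
$$R_\mu(\hat\Omega_{\rm U})-R_\mu(\hat\Omega_{\rm H2})\ge c_\epsilon\operatorname{tr}Z .$$
Finally, $\|M_{\rm U}\|=O(1)$ by (4.1), and $n^{-1}\operatorname{tr}\Omega\le\operatorname{tr}Z$. So $R_\mu(\hat\Omega_{\rm U})\le C'_\epsilon\operatorname{tr}Z$, which completes the proof. ∎

*Proof of Theorem 3(i).* Rescale so that $\|\Omega\|=1$, and write $\|\Phi\|_{L^2}^2=\mathrm E\|\Phi\|_F^2$. We have $\|\hat\Omega_{\rm U}-\Omega_*\|_{L^2}^2=G\asymp n$, and $\|W^{-1}\|_{L^2}=O(n^{-1/2})$ by (4.2).

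With their respective bandwidths, H1 and H2 equal $\frac12(\hat\Omega_{\rm U}+\hat\Omega_b)-aW^{-1}$ for $a=1$ and $a=2$. By Lemma 4 and the triangle inequality, each is at $L^2$ distance $\frac12\sqrt G+O(n^{1/4})$ from $\Omega_*$. The distance from TK1 to $\Omega_*$ is $\sqrt G+O(n^{-1/2})$. Apply (4.8). ∎

*Proof of Theorem 3(ii).* The proof has four steps.

*Step 1: reduction to equivariant estimators.* Fix an $r$-dimensional subspace, and consider only covariances with that range and means in it. Compressing $\hat\Omega$ to the subspace increases neither $R_\mu$ nor $R$, so we may take $p=r$. Letting $\|\mu\|\to\infty$ in (2.1) gives $M(\hat\Omega)\preceq M_{\rm U}$ for every $\Sigma$.

Average over the orthogonal group:
$$\bar\Omega(W)=\int Q^\top\hat\Omega(QWQ^\top)Q\,dQ .$$
The integral converges almost everywhere, because the risk is bounded on each orbit. The estimator $\bar\Omega$ is equivariant. By Jensen's inequality $M(\bar\Omega)\preceq M_{\rm U}$, and $R(\bar\Omega)$ at $\Sigma$ is at most the average of $R(\hat\Omega)$ over the orbit $\{Q\Sigma Q^\top\}$. Both $R_{\rm U}$ and $G$ are constant on orbits. It therefore suffices to bound $\operatorname{Eff}(\bar\Omega)$ at one diagonal matrix.

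*Step 2: an information inequality.* Let $\Sigma=\operatorname{diag}(\sigma_i)$ have distinct entries. Equivariance under sign changes shows that $\mathrm E\bar\Omega=\operatorname{diag}(\sigma_i^{-1}+\beta_i)$ for some biases $\beta_i$.

Differentiate the identity $\mathrm E_{Q\Sigma Q^\top}\bar\Omega=Q(\mathrm E_\Sigma\bar\Omega)Q^\top$ along a rotation in the coordinate plane $(i,j)$. This is allowed for a square-integrable statistic in an exponential family, and it gives
$$-\mathrm E(\bar\Omega_{ji}W_{ij})=1+\frac{\beta_i-\beta_j}{\sigma_i^{-1}-\sigma_j^{-1}}.$$
We have $\mathrm EW_{ij}^2=m\sigma_i\sigma_j$. The Cauchy–Schwarz inequality and $(1+x)^2\ge1+2x$ yield
$$\mathrm E\bar\Omega_{ji}^2\ge\frac1{m\sigma_i\sigma_j}-\frac2m\,\frac{\beta_i-\beta_j}{\sigma_i-\sigma_j}.\tag{4.15}$$

*Step 3: the spectrum.* Fix a small $s>0$. From here on $n$ is large depending on $s$, and the constants in $O(s)$ are absolute. Put
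$$q=\lfloor s^6m\rfloor,\qquad c=q/m,\qquad r=q+2 .$$

Let $\xi_1,\dots,\xi_q$ be the zeros of the Hermite polynomial of degree $q$ for the weight $e^{-x^2/2}$, divided by $\sqrt{q-1}$. Write $\langle\cdot\rangle$ for the average over $1\le i\le q$. Then
$$\sum_{j\le q,\,j\ne i}\frac1{\xi_i-\xi_j}=\frac{q-1}2\,\xi_i,\qquad \langle\xi^2\rangle=1,\qquad |\xi_i|\le2 .\tag{4.16}$$
The first relation, due to Stieltjes, is the differential equation $H''-xH'+qH=0$ evaluated at a zero. The second follows on multiplying the first by $\xi_i$ and summing. The third holds because the unscaled zeros are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{q-1}$.

Take
$$\sigma_i=1+s^2\xi_i\quad(i\le q),\qquad \sigma_{q+1}=1+s,\qquad \sigma_{q+2}=1-s .$$
These numbers are distinct and lie in $[\frac12,2]$, and $\Sigma\in\mathcal C_n(s^6/8)$. By (4.1), $R_{\rm U}=qc\,(1+O(s))$. Also $\|\Omega-I\|_F^2=qs^4(1+O(s))$. Since $c\le s^6$, inequality (4.9) gives
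$$G\ge qc^2s^{-4}(1-O(s)).\tag{4.17}$$

*Step 4: the outliers restrict the bulk.* Let $\Delta_i=(M_{\rm U}-M(\bar\Omega))_{ii}\ge0$. By (4.1), uniformly in $i\le r$,
$$(M_{\rm U})_{ii}-\sum_{j\le q,\,j\ne i}\frac1{m\sigma_i\sigma_j}=\frac{\operatorname{tr}\Omega}{\sigma_i}\Big(\frac1\kappa-\frac1m\Big)+O(n^{-1})\le9c^2 .$$
Moreover $M(\bar\Omega)_{ii}\ge\beta_i^2+\sum_{j\le q,\,j\ne i}\mathrm E\bar\Omega_{ji}^2$. So (4.15) gives
$$0\le\Delta_i\le9c^2-\beta_i^2+\frac2m\sum_{j\le q,\,j\ne i}\frac{\beta_i-\beta_j}{\sigma_i-\sigma_j}.\tag{4.18}$$

Write $\beta_i=cs^{-2}f_i$ for $i\le q$, and put $z=\langle f\xi\rangle$. Average (4.18) over $i\le q$ and use (4.16):
$$0\le\langle\Delta\rangle\le c^2s^{-4}\Big\{9s^4-\langle f^2\rangle+2\,\frac{q-1}q\,z\Big\}.\tag{4.19}$$
Since $z^2\le\langle f^2\rangle$, this implies $\langle f^2\rangle\le9$.

Next apply (4.18) to the two outliers, and maximize each right side over the outlier's own bias. This gives
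$$2c^2s^{-3}\Big\langle\frac f{\pm1-s\xi}\Big\rangle\le9c^2+\frac{c^2}{s^2(1-2s)^2}.$$
Adding the two inequalities, we obtain
$$\Big\langle\frac{f\xi}{1-s^2\xi^2}\Big\rangle\le\frac12+O(s).$$
As $\langle f^2\rangle\le9$ and $|\xi_i|\le2$, it follows that $z\le\frac12+O(s)$. The expression in braces in (4.19) is therefore at most
$$2z-z^2+O(s)\le\tfrac34+O(s).$$

The two outliers contribute $O(1)$ to $\sum_i\Delta_i$, because $\Delta_i\le(M_{\rm U})_{ii}$. Hence
$$R_{\rm U}-R(\bar\Omega)=\sum_{i\le r}\Delta_i\le qc^2s^{-4}\big(\tfrac34+O(s)\big)+O(1).$$
Dividing by (4.17) gives $\operatorname{Eff}(\bar\Omega)\le\frac34+O(s)$ for large $n$, uniformly in the estimator. Choose $s$ so that the error is below $\delta$, and take $\epsilon=s^6/8$. ∎

### 4.3. Proofs of Subsection 2.3

*Proof of Theorem 4.* Put
$$\tau'=\tau-y_1,\qquad \beta=\tau'/\tau,\qquad \chi=2(r-1)/\operatorname{tr}W .$$
In (4.3), EM2 corresponds to $\phi_i=2y_i-\chi$, and F corresponds to $\phi-w+2v$. Therefore $R(\hat\Omega_{\rm F})-R(\hat\Omega_{\rm EM2})=\mathrm E(U_1+U_2)$, where
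$$U_1=\sum_i(w_i^2-2\phi_iw_i+2\mathcal L_iw),\qquad U_2=4\sum_i\{(\phi_i-w_i)v_i+v_i^2-\mathcal L_iv\}.$$
We show that $U_1\le-\tau'^2/(4r)$ and $U_2<\tau'^2/(4r)$.

*The term $U_1$.* We have $2rw_i=\tau'-\beta y_i\in[0,\tau']$. Since $\operatorname{tr}W\ge(r-1)^2/\tau'$, we also have $(r-1)\chi\le2\tau'$. Moreover $\partial_1\beta=-\tau'/\tau^2$, and $\partial_i\beta\ge0$ for $i\ge2$. These facts give
$$2r\sum_iw_i^2\le\frac{\tau'^2}2,\qquad -4r\sum_i\phi_iw_i\le-4\tau\tau'+4\beta\tau_2+4\tau'^2,$$
$$4r\sum_i\mathcal L_iw\le4\sum_{i\ge2}y_i^2-2\beta(\tau_2+\tau^2)+\frac{4y_1\tau'}{\rho^2}.$$
Adding them,
$$2rU_1\le4\sum_{i\ge2}y_i^2-4y_1\tau'(1-\rho^{-2})-2\beta(\tau^2-\tau_2)+\frac{\tau'^2}2 .$$
Let $a=\min(1,\rho-1)$. Then
$$\sum_{i\ge2}y_i^2\le ay_1\tau',\qquad 4(1-\rho^{-2})\ge3a,\qquad ay_1\le\tau',\qquad \tau^2-\tau_2\ge\tau\tau' .$$
Hence $2rU_1\le\tau'^2-2\tau'^2+\frac12\tau'^2=-\frac12\tau'^2$, as required.

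*The term $U_2$.* The quantity $\phi_i-w_i$ equals $(2+\beta/(2r))y_i$ plus a term that does not depend on $i$. By (4.4) and Lemma 2(a),(d),
$$U_2=\Big(4+\frac{2\beta}r\Big)\sum_iy_i^2h_i+2\sum_iy_i^2e_i-4T .$$
Since $b^2/d_{jk}\ge1/(1+t^2)$,
$$T\ge\frac{\sum_iy_i^2P_i^2}{1+t^2},\qquad P_i\ge\frac{\rho t}{1+t^2}.$$
Using $|h_i|\le tP_i$ and $|e_i|\le18tP_i$, we obtain
$$U_2\le\sum_iy_i^2\Big(41tP_i-\frac{4P_i^2}{1+t^2}\Big).\tag{4.20}$$
Here $t=(\rho-1)/(40r^{3/4})$, so $t^2\le\sqrt\rho/1600$.

If $\rho\ge11$, then
$$41(1+t^2)^2\le41\rho\,(11^{-1/2}+1600^{-1})^2<4\rho .$$
By the lower bound on $P_i$, every term of (4.20) is then negative.

If $\rho<11$, each bracket in (4.20) is at most $41^2t^2(1+t^2)/16\le106t^2$. Since $\tau_2\le\rho y_1^2$ and $\rho\le r$,
$$U_2\le\frac{106\,\rho\,\tau'^2}{1600\,r^{3/2}}\le\frac{106\sqrt{11}}{1600}\cdot\frac{\tau'^2}r<\frac{\tau'^2}{4r}.$$
In both cases $U_1+U_2<0$, which proves domination.

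*Efficiency.* Rescale so that $\|\Omega\|=1$. Both $\chi$ and $w_i$ are $O(\tau/r)$, and $\tau^2/r\le\tau_2$. So $\|\hat\Omega_{\rm F}-\hat\Omega_b\|_F^2$ and $\|\hat\Omega_{\rm EM2}-\hat\Omega_{\rm U}\|_F^2$ are $O(\tau_2)$, and their expectations are $O(1/n)$. By Lemma 4,
$$\|\hat\Omega_{\rm F}-\Omega_*\|_{L^2}^2=O(n^{3/4}),\qquad \|\hat\Omega_{\rm EM2}-\Omega_*\|_{L^2}=\sqrt G+O(n^{-1/2}),\qquad G\asymp n .$$
The two efficiency statements follow from (4.8). ∎
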